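# Adaptive Distributed Learning in Diffusion Networks Under Bounded Noise: Exact Rate, Limit Law, and the Gain of Cooperation

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the combine-project-adapt algorithm of Chouvardas, Slavakis and Theodoridis when the width of the hyperslabs matches the bound on the noise. The feasible set is then a single point, and their strong convergence theorem, which needs an interior point, does not apply. We take the regressors and the combination matrices to be stationary and ergodic, subject to moment, excitation and mixing conditions. The noise is independent, with mass of order $t^\alpha$ within distance $t$ of its bounds. We prove that all nodes converge almost surely to the true parameter, with an error of order $n^{-1/\alpha}$ in probability. The normalized errors also converge in law, with all moments, to a common nonzero vector. This second result needs dimension at least two, density conditions, a fixed relaxation of at most one on a single violated hyperslab, and a parameter outside a countable set. For identical sensors, the limit scales as $R^{-1/\alpha}$. With full projections, $R$ is the expected number of distinct nodes among $q$ successive positions of a random walk on the network, where $q$ is the number of hyperslabs used per update. Exact moments are obtained for isotropic regressors.**

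***Index Terms*—Adaptive projected subgradient method, bounded noise, consensus, diffusion networks, limit law, random walks.**

## I. Introduction

In a diffusion network, a number of sensors estimate a common parameter without a fusion center. Each node averages the estimates of its neighbors and corrects the result with its own measurements. In the set theoretic approach [2], [3], a measurement defines a hyperslab of parameter values that agree with it, and the corrections are projections onto such hyperslabs.

Chouvardas, Slavakis and Theodoridis [1] introduced a combine-project-adapt algorithm of this kind. Their main theorem addresses monotonicity, asymptotic minimization, consensus and strong convergence. It leaves three questions unanswered.

- *What is the limit?* Strong convergence is proved when the hyperslabs have a common interior point. In that case the data do not determine the parameter. When they do determine it, the hypothesis fails.
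- *How fast is the convergence?* No rate is given, and the stochastic analysis is posed in [1] as an open problem.
- *What does cooperation gain?* The theorem does not distinguish one connected network from another, or from a single node.

Later work answers parts of these questions. Agrawal *et al.* [4] allow random networks and noisy links, but their convergence of the estimates still rests on an interior condition. Lee and Nedić [5] treat independently sampled constraints under a linear regularity condition, which fails in the setting below. Farina *et al.* [6] prove convergence when each node projects onto the intersection of all its past constraints. The closest quantitative results concern one node, one hyperslab per update and uniform noise. The recursion is then that of Rangan and Goyal [7], who showed that its squared error decays almost as $n^{-2}$. Powell [8] proved the mean square bound $O(n^{-2})$. We know of no limit law for that recursion, and of no sharp result for its diffusion version.

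This paper answers the three questions for bounded noise with known bounds, without modifying the algorithm. Its contributions are the following.

- The interior assumption is replaced by statistical assumptions on the data, listed in Section V. Under them, all nodes converge to the true parameter at the rate $n^{-1/\alpha}$, where $\alpha$ describes the noise near its bounds. The regressors may be dependent across time and nodes, and the network may be directed and random.
- Under further conditions on the step-size and on densities, a limit law is established for all parameter values outside a countable set. The rate is therefore exact. For uniform noise and isotropic regressors, the law gives the exact constant of the mean square deviation.
- For identical sensors, the gain of cooperation is identified, up to network-independent constants, with the range of a random walk. It stays bounded when one hyperslab is used per update. With full projections and enough hyperslabs, it is of the order of the network size.

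Section II describes the model and Section III the algorithm. Section IV introduces the random walk and the limit process. The main theorem is stated in Section V, and the gain of cooperation is studied in Section VI. Appendix A collects the known results that we use, and Appendices B and C contain the proofs.

Throughout, $\|\cdot\|$ is the Euclidean norm, $P_S$ is the projection onto a closed convex set $S$, $d(\cdot,S)$ is the distance from it, and $t_+=\max\{t,0\}$. The *spread* of $N$ vectors is their largest mutual distance. The letters $K$ and $c$ denote positive constants that may change from line to line.

## II. Problem Formulation

Each node $k\in\mathcal N=\{1,\dots,N\}$ observes, at time $n\ge1$, a regressor $\mathbf u_{k,n}\in\mathbb R^m$ and the scalar

$$d_k(n)=\mathbf u_{k,n}^T\mathbf w^*+v_k(n),\qquad |v_k(n)|\le\epsilon_k, \tag{1}$$

where $\mathbf w^*$ is unknown and $\epsilon_k>0$ is known. The nodes cooperate through nonnegative matrices $\mathbf C(n)=[c_{k,l}(n)]$ whose rows sum to one. The sequence $(\mathbf C(n),\mathbf u_{1,n},\dots,\mathbf u_{N,n})_{n\ge1}$ is called the *environment*.

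Fix $\beta>0$. Let $\tau(n)$ be the smallest $L\ge1$ for which all entries of $\mathbf C(n+L)\cdots\mathbf C(n+1)$ are at least $\beta$. We call these $\tau(n)$ steps a *round*. A round multiplies the spread of $N$ vectors by at most $1-\beta$.

If all $\tau(n)$ are finite, the rows of $\mathbf C(n')\cdots\mathbf C(n+1)$ therefore converge, as $n'\to\infty$, to a common probability vector $\boldsymbol\pi(n)^T$, and

$$\boldsymbol\pi(n)^T=\boldsymbol\pi(n+1)^T\mathbf C(n+1),\qquad \pi_k(n)\ge\beta. \tag{2}$$

The use of these weights in a Lyapunov function is standard, e.g., [9]. For doubly stochastic matrices, $\pi_k(n)=1/N$.

## III. The Diffusion Algorithm

Define the hyperslab

$$S_{k,n}=\{\mathbf w:\ |d_k(n)-\mathbf u_{k,n}^T\mathbf w|\le\epsilon_k\},$$

and let $S'_{k,n}$ be the same set with $\epsilon'_k$ in place of $\epsilon_k$. Let $\mathcal J_n$ contain the $q$ most recent time indices, or all of them if $n<q$, and use the equal weights $\omega=1/|\mathcal J_n|$. The initial estimates $\mathbf w_k(0)$ are arbitrary and fixed.

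*Algorithm 1* ([1]):

$$\boldsymbol\phi_k(n)=\sum_l c_{k,l}(n+1)\mathbf w_l(n),\qquad \mathbf z_k(n)=P_{S'_{k,n+1}}(\boldsymbol\phi_k(n)),$$

$$\mathbf w_k(n+1)=\mathbf z_k(n)-\mu_k(n+1)\sum_{j\in\mathcal J_{n+1}}\omega\,\mathbf r_j,\qquad \mathbf r_j:=\mathbf z_k(n)-P_{S_{k,j}}(\mathbf z_k(n)).$$

The step-size is a measurable function of the observations. Its admissible range is expressed through

$$\mathcal M_k(n+1)=\frac{\sum_j\omega\|\mathbf r_j\|^2}{\|\sum_j\omega\,\mathbf r_j\|^2}\ge1,$$

which is set to one when the denominator vanishes. We call $\mathbf w_k(n+1)-\boldsymbol\phi_k(n)$ the *correction* of node $k$. The error is measured by

$$\rho(n)=\max_k\|\mathbf w_k(n)-\mathbf w^*\|,\qquad V(n)=\sum_k\pi_k(n)\|\mathbf w_k(n)-\mathbf w^*\|^2 .$$

## IV. The Effective Step and the Limit Process

Once the error is small, a hyperslab is rarely violated, and the network returns to consensus between violations. What matters is the total effect of one violation.

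Suppose that node $k$ receives a violated hyperslab at time $j$, and that each use of it removes a fraction $\lambda\in(0,1]$ of the violation at that node. The hyperslab is used $q$ times. In between, the averaging pulls node $k$ out of it again and passes the correction to the neighbors.

To describe the outcome, let $Z_{j+q-1}$ have the law $\boldsymbol\pi(j+q-1)$. Given $Z_n$, draw $Z_{n-1}$ from row $Z_n$ of $\mathbf C(n)$. Let $\nu_k$ be the number of times that $k$ appears among $Z_j,\dots,Z_{j+q-1}$. The *effective step* is

$$\kappa_k(j)=1-E_Z\{(1-\lambda)^{\nu_k}\}\in[\lambda\beta,1], \tag{3}$$

where $E_Z$ averages over the walk and $0^0=1$. We shall show that the network responds to the violation like a single filter with relaxation $\kappa_k(j)$.

For a stationary environment, let $(\kappa_k,\mathbf u_k)$ have the law of $(\kappa_k(1),\mathbf u_{k,1})$. Let $\xi\in(0,1)$ be independent of it, with $\Pr\{1-\xi\le t\}=t^\alpha$. Given $\alpha>0$ and $b_k\ge0$, the *limit process* $\mathbf X(t)$ is the pure jump Markov process on $\mathbb R^m\setminus\{\mathbf 0\}$ with generator

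$$\mathcal Af(\mathbf x)=\sum_k b_kE\left\{|\mathbf u_k^T\mathbf x|^\alpha\left[f\Big(\mathbf x-\kappa_k\xi\,\frac{\mathbf u_k^T\mathbf x}{\|\mathbf u_k\|^2}\mathbf u_k\Big)-f(\mathbf x)\right]\right\}. \tag{4}$$

Terms with $\mathbf u_k=\mathbf 0$ are read as zero. The norm of $\mathbf X$ never increases. The process is also self-similar: for $s>0$, the process $s^{1/\alpha}\mathbf X(st)$ has the same generator.

## V. Convergence to the True Parameter

*Assumptions:*

a) The environment is stationary, ergodic and independent of the noise, and $E\|\mathbf u_k\|^{2\alpha}<\infty$ for all $k$.

b) For some $\beta>0$, $E\{\tau(0)^6\}<\infty$. Examples are a fixed primitive matrix, the consensus matrices of [1] with a uniform spectral gap, and independent pairwise gossip on a connected graph.

c) The noise samples are independent over $k$ and $n$, identically distributed in $n$, and bounded as in (1). For some $\alpha>0$ and $b_k\ge0$, as $t\downarrow0$,

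$$\Pr\{v_k\ge\epsilon_k-t\}=(b_k+o(1))t^\alpha,\qquad \Pr\{v_k\le-\epsilon_k+t\}=(b_k+o(1))t^\alpha .$$

For every $\boldsymbol\theta\ne\mathbf 0$, some node has $b_k>0$ and $\Pr\{\mathbf u_k^T\boldsymbol\theta\ne0\}>0$. Uniform noise has $\alpha=1$ and $b_k=1/(2\epsilon_k)$. A node with a conservative bound has $b_k=0$.

d) We have $\epsilon'_k>\epsilon_k$, and $\varepsilon_1\le\mu_k(n)\le(2-\varepsilon_1)\mathcal M_k(n)$ for some $\varepsilon_1>0$. This includes the step-sizes of [1].

e) There is $\lambda\in(0,1]$ such that $\mu_k(n)=\lambda q$ whenever $n\ge q$ and exactly one of the $q$ hyperslabs is violated. This holds for $\mu_k(n)=\lambda\mathcal M_k(n)$. It also holds for a constant step-size $\mu\in(0,1]$, with $\lambda=\mu/q$.

f) We have $m\ge2$, and the noise has a density at every node. At some node with $b_k>0$, the law of $\mathbf u_k$ dominates a positive multiple of Lebesgue measure on a ball centered at the origin. Nondegenerate Gaussian regressors qualify, including those of a tapped delay line with a stationary autoregressive input.

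*Theorem 1:* Let assumptions a)–d) hold. For almost every environment, the following statements are true, with probabilities taken over the noise.

1) **Monotone Approximation.** The sequences $V(n)$ and $\rho(n)$ are nonincreasing.

2) **Strong Convergence With a Rate.** There are $K,c>0$, which may depend on the environment and on the initial errors, such that

$$\Pr\{n\rho(n)^\alpha>x\}\le Ke^{-cx},\qquad n\ge1,\ x>0. \tag{5}$$

Almost surely, every $\mathbf w_k(n)$ converges to $\mathbf w^*$, and $\rho(n)=O\big((n^{-1}\log\log n)^{1/\alpha}\big)$.

3) **Asymptotic Consensus.** For every $p>0$, $n^p\max_{k,l}\|\mathbf w_k(n)-\mathbf w_l(n)\|\to0$ in probability. Almost surely, the projection onto $S'_{k,n}$ changes an estimate only finitely many times.

4) **Limit Law.** Let e) and f) also hold. There is a unique probability law $\mathcal L$ on $\mathbb R^m\setminus\{\mathbf 0\}$ such that $\mathbf X(1)\sim\mathcal L$ implies $t^{1/\alpha}\mathbf X(t)\sim\mathcal L$ for all $t\ge1$. For every $\mathbf w^*$ outside a countable set,

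$$n^{1/\alpha}\big(\mathbf w_1(n)-\mathbf w^*,\dots,\mathbf w_N(n)-\mathbf w^*\big)\ \longrightarrow\ (\mathbf Y,\dots,\mathbf Y),\qquad \mathbf Y\sim\mathcal L,$$

in law and with all positive moments. The law $\mathcal L$ depends neither on the initial estimates nor on the realization of the environment.

*Proof:* See Appendix B. ■

*Remark 1:* Every $S_{k,n}$ contains $\mathbf w^*$. Hence $\rho(n)$ also bounds the distance of the estimates from any intersection of hyperslabs, and all four conclusions of [1, Theorem 1] are recovered with a rate. Under a) and c), the second Borel–Cantelli lemma shows that the hyperslabs almost surely have no other common point. The interior assumption of [1] therefore fails. □

*Remark 2:* Something must replace that assumption. Take $N=q=1$, $m=2$ and $\mu=1$, and place the noise on its bounds. One can then force a projection, at time $n$, onto a line through $\mathbf w^*$ that has turned by the angle $1/n$. The error norm is multiplied by $\cos(1/n)$ and has a positive limit, while the direction turns forever. The exceptional set in 4) is needed as well, since nodes that all start at $\mathbf w^*$ stay there. □

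## VI. The Gain of Cooperation

Define

$$R=\sum_kE\{\kappa_k\}. \tag{6}$$

For $\lambda=1$, (3) shows that $R$ is the expected number of distinct nodes among the $q$ positions of the walk, that is, its expected *range*. In general, $\lambda\le R\le\min\{N,\lambda q\}$.

For a unit vector $\boldsymbol\theta$, let $\chi_k\in(0,1]$ be the factor by which a jump in (4) multiplies the norm:

$$\chi_k^2=1-\kappa_k\xi(2-\kappa_k\xi)\frac{(\mathbf u_k^T\boldsymbol\theta)^2}{\|\mathbf u_k\|^2}.$$

Set

$$\Psi(p,\boldsymbol\theta)=\sum_kb_kE\{|\mathbf u_k^T\boldsymbol\theta|^\alpha(1-\chi_k^p)\},\qquad \psi(\boldsymbol\theta)=-\sum_kb_kE\{|\mathbf u_k^T\boldsymbol\theta|^\alpha\log\chi_k\}.$$

*Theorem 2:* Let a)–f) hold. Suppose that all $b_k$ equal $b$, that all $\mathbf u_k$ have the same law, and that the combination matrices are independent of the regressors.

1) **Order of the Gain.** For every $p>0$,

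$$K^{-1}R^{-p/\alpha}\le E\|\mathbf Y\|^p\le KR^{-p/\alpha},$$

where $K$ depends only on $p$, $\alpha$, $b$ and the law of the regressor.

2) **Exact Moments.** If the law of the regressor is rotation invariant, then $\psi$ and $\Psi$ do not depend on $\boldsymbol\theta$, and

$$E\|\mathbf Y\|^{j\alpha}=\frac{(j-1)!}{\alpha\,\psi\prod_{i=1}^{j-1}\Psi(i\alpha)},\qquad j=1,2,\dots \tag{7}$$

In particular, for uniform noise and $\mathbf w^*$ as in Theorem 1.4, every node satisfies

$$n^2E\|\mathbf w_k(n)-\mathbf w^*\|^2\to\frac1{\psi\,\Psi(1)},$$

where the expectation is over the noise.

*Proof:* See Appendix C. ■

Up to constants, a node in the network thus performs asymptotically like an isolated node, using full projections, that has received $Rn$ measurements. The following cases illustrate this.

- If $q=1$, then $R=\lambda\le1$ on every network. Adding nodes improves the asymptotic error by at most a bounded factor.
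- If the step-size is a constant $\mu\le1$, then $R\le\mu$ for every $q$. An unbounded gain requires extrapolation.
- If $\lambda=1$ and all $c_{k,l}=1/N$, then $R=N\big(1-(1-1/N)^q\big)$.
- If $\lambda=1$ on a ring with Metropolis weights, then $R$ is of order $\min\{N,\sqrt q\}$, the usual range of a walk on a cycle.
- Let $\lambda=1$ and let $\mathbf C$ be fixed, with largest expected hitting time $H$. If $q\ge2H+1$, Markov's inequality gives $\kappa_k\ge1/2$, so that $R\ge N/2$.

*Remark 3:* For uniform noise, the last case gives an error of order $1/(Nn)$. This matches the classical two-point lower bound. Indeed, given the regressors, the laws of the data under $\mathbf w^*$ and $\mathbf w^*+\delta\boldsymbol\theta$ differ in total variation by at most $\delta\sum_{k,\,j\le n}|\mathbf u_{k,j}^T\boldsymbol\theta|/(2\epsilon_k)$. Even a fusion center cannot reliably separate them when $\delta$ is a small multiple of $1/(Nn)$. □

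## VII. Conclusion

For bounded noise and matched hyperslabs, under the assumptions of Section V, the combine-project-adapt algorithm identifies the true parameter without an interior point. Its error has an exact rate and a limit law. In that law, the network and the reuse of data enter only through the visits of a random walk.

The results are asymptotic in time for a fixed network. They do not cover unbounded noise, such as the Gaussian noise in the experiments of [1], and the limit law does not cover $\lambda>1$.

## Appendix A
## Mathematical Preliminaries

*Projections:* For a closed convex set $S$ and $\mathbf y\in S$,

$$(\mathbf x-P_S\mathbf x)^T(\mathbf x-\mathbf y)\ge\|\mathbf x-P_S\mathbf x\|^2. \tag{8}$$

For $\kappa\in[0,1]$, the map $(1-\kappa)I+\kappa P_S$ is nonexpansive. For the halfspace $\{\mathbf a^T\mathbf x\le g\}$ with $g>0$, this map is

$$T_{\kappa,\mathbf a,g}(\mathbf x)=\mathbf x-\kappa\,(\mathbf a^T\mathbf x-g)_+\frac{\mathbf a}{\|\mathbf a\|^2}.$$

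It does not increase the norm, and

$$\mathbf a^TT_{\kappa,\mathbf a,g}(\mathbf x)\ge\min\{\mathbf a^T\mathbf x,\,g\}. \tag{9}$$

*Poisson limits* ([11, Ch. 16]): For each $n$, consider a sum of independent point processes on a Euclidean space, each with at most one point. Suppose that the largest probability of having a point tends to zero, and that the mean measures of the sums converge weakly to a finite measure. Then the sums converge in law to the Poisson process with that mean measure.

*Harris' theorem* ([12]): Let a Markov kernel $\mathsf P$ satisfy $\mathsf PW\le\vartheta W+K$ for some $W\ge0$ and $\vartheta<1$. Suppose that, on each sublevel set of $W$, the measures $\mathsf P(\mathbf y,\cdot)$ dominate a common nonzero measure. Then $\mathsf P$ has a unique invariant probability law, and $W$ is integrable under it. Moreover, $\mathsf P^i(\mathbf y,\cdot)$ converges to that law in total variation, uniformly on sublevel sets of $W$.

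## Appendix B
## Proof of Theorem 1

Move the origin to $\mathbf w^*$, so that the estimates are also the errors. Put

$$\bar{\mathbf w}(n)=\sum_k\pi_k(n)\mathbf w_k(n).$$

By (2), $\bar{\mathbf w}$ changes only through corrections.

Define the *margin* $g_k(n)=\epsilon_k-|v_k(n)|$. Let $\mathbf a_{k,n}=\mathbf u_{k,n}$ if $v_k(n)<0$, and $\mathbf a_{k,n}=-\mathbf u_{k,n}$ otherwise. Then

$$S_{k,n}=\{\mathbf x:\ g_k(n)-2\epsilon_k\le\mathbf a_{k,n}^T\mathbf x\le g_k(n)\}.$$

This set contains the ball of radius $g_k(n)/\|\mathbf u_{k,n}\|$ about the origin. By c),

$$\Pr\{g_k(n)\le t\}\le Kt^\alpha,\qquad t>0. \tag{10}$$

Let $U_n=\sum_k\|\mathbf u_{k,n}\|^\alpha$. By a), b), the ergodic theorem and the Borel–Cantelli lemma, almost every environment satisfies

$$\sum_{j\le n}U_j^2\le Kn,\qquad U_n^2=o(n),\qquad \tau(n)\le n^{1/6}\ \text{ for large }n. \tag{11}$$

We fix such an environment, for which the further ergodic averages used below also converge. Let $\mathcal F_n$ be generated by the noise up to time $n$.

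*Proof of Theorem 1.1:* Write $\boldsymbol\phi,\mathbf z,\mathbf w^+$ for $\boldsymbol\phi_k(n),\mathbf z_k(n),\mathbf w_k(n+1)$, and put $A=\sum_j\omega\|\mathbf r_j\|^2$. By (8), $\sum_j\omega\,\mathbf r_j^T\mathbf z\ge A$. In particular, $\sum_j\omega\,\mathbf r_j=\mathbf 0$ only if $A=0$. Hence $\|\mathbf w^+-\mathbf z\|^2=\mu^2A/\mathcal M\le2\mu A$, and

$$\|\mathbf w^+\|^2\le\|\mathbf z\|^2-2\mu A+\mu^2A/\mathcal M\le\|\boldsymbol\phi\|^2-\|\boldsymbol\phi-\mathbf z\|^2-\varepsilon_1\mu A .$$

Thus $\|\mathbf w^+\|\le\|\mathbf z\|\le\|\boldsymbol\phi\|\le\rho(n)$, and $\rho$ is nonincreasing.

By convexity and (2), $\sum_k\pi_k(n+1)\|\boldsymbol\phi_k(n)\|^2\le V(n)$. Since $\mu\ge\varepsilon_1$ and $A\ge d^2(\mathbf z,S_{k,n+1})/q$, we obtain

$$V(n)-V(n+1)\ge c\sum_k\Big(\|\mathbf w_k(n+1)-\boldsymbol\phi_k(n)\|^2+d^2(\boldsymbol\phi_k(n),S_{k,n+1})\Big). \tag{12}$$

This proves the assertion. Note also that $\beta\rho^2(n)\le V(n)\le\rho^2(n)$.

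*Proof of Theorem 1.2:* We may assume that $V(0)>0$. Given $\gamma\in(0,1]$ and integers $L_0<L$, call a time $j$ *favorable* if both of the following hold.

- The steps $j+1,\dots,j+L_0$ contain enough consecutive rounds to multiply the spread by at most $\gamma^2\sqrt\beta/32$.
- For every unit vector $\boldsymbol\theta$, there are a node $k$ with $b_k>0$ and a time $i\in(j+L_0,j+L]$ such that $|\mathbf u_{k,i}^T\boldsymbol\theta|\ge\gamma$ and $\|\mathbf u_{k,i}\|\le1/\gamma$.

By c) and the compactness of the sphere, there are $\gamma>0$ and finitely many events of positive probability, each concerning one regressor, that together supply the two inequalities for every $\boldsymbol\theta$. By ergodicity, each of these events eventually occurs. We can therefore choose $L_0$, and then $L$, so that a time is favorable with probability at least $1/2$. By the ergodic theorem, for large $n$ the interval $(0,n]$ contains at least $cn$ disjoint blocks $(j,j+L]$ with $j$ favorable.

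*Claim 1:* There is $\eta\in(0,1/4]$ such that, for every favorable $j$,

$$\Pr\{V(j+L)\le(1-\eta)V(j)\mid\mathcal F_j\}\ge c\,\big(V(j)/V(0)\big)^{\alpha/2}.$$

*Proof:* Put $h=\sqrt{V(j)}$. Choose $(k,i)$ as above for the direction of $\bar{\mathbf w}(j)$, or for any direction if $\bar{\mathbf w}(j)=\mathbf 0$. Let $G$ be the event that $v_k(i)$ lies within $\gamma h/8$ of $-\epsilon_k$ if $\mathbf u_{k,i}^T\bar{\mathbf w}(j)\ge0$, and within $\gamma h/8$ of $\epsilon_k$ otherwise. These choices are $\mathcal F_j$-measurable. Since $h^2\le V(0)$, assumption c) gives $G$ a conditional probability of the stated size.

Suppose that $G$ occurs and that $V(j+L)>(1-\eta)h^2$. By (12), all corrections in the block, as well as $d(\boldsymbol\phi_k(i-1),S_{k,i})$, are at most $K\sqrt\eta\,h$.

Without corrections, all estimates would be within $\gamma^2h/16$ of $\bar{\mathbf w}(j)$ from time $j+L_0$ onward. The corrections add at most $LK\sqrt\eta\,h$. For small $\eta$, it follows that $\boldsymbol\phi_k(i-1)$ and all $\mathbf w_l(j+L)$ are within $\gamma^2h/8$ of $\bar{\mathbf w}(j)$. Consequently,

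$$\|\bar{\mathbf w}(j)\|\ge\sqrt{1-\eta}\,h-h/8\ge h/2 .$$

Hence $\mathbf u_{k,i}^T\boldsymbol\phi_k(i-1)$ has the sign of $\mathbf u_{k,i}^T\bar{\mathbf w}(j)$, and its modulus is at least $3\gamma h/8$. On $G$, this gives $d(\boldsymbol\phi_k(i-1),S_{k,i})\ge\gamma^2h/4$, a contradiction for small $\eta$. ■

Let $\vartheta=(1-\eta)^{\alpha/2}$. While $V/V(0)$ lies in $((1-\eta)^{l+1},(1-\eta)^l]$, each favorable block takes it out of this interval with conditional probability at least $p_l=c\vartheta^l$.

The number of blocks needed to reach $V\le(1-\eta)^iV(0)$ is therefore stochastically dominated by a sum of independent geometric variables $G_0,\dots,G_{i-1}$ with parameters $p_l$. For $0\le s\le p_l/2$, we have $Ee^{sG_l}\le(1-s/p_l)^{-1}\le e^{2s/p_l}$. Taking $s=p_i/2$ bounds the exponential moment of the sum by $e^{1/(1-\vartheta)}$. Thus, for large $n$,

$$\Pr\{V(n)>(1-\eta)^iV(0)\}\le K\exp(-cn\vartheta^i).$$

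Choose the least $i\ge0$ with $(V(0)/\beta)^{\alpha/2}\vartheta^i\le x/n$. If $i=0$, the probability in (5) is zero. Otherwise $n\vartheta^i\ge cx$, and (5) follows. Small $n$ are absorbed into $K$.

Finally, apply (5) with $n=2^l$ and $x=K'\log l$, for a large constant $K'$. The Borel–Cantelli lemma and the monotonicity of $\rho$ give the almost sure bound.

*Proof of Theorem 1.3:* Call the datum $(k,j)$ *critical* if

$$g_k(j)<\|\mathbf u_{k,j}\|\,(j^{-1}\log j)^{1/\alpha}.$$

By Theorem 1.2 and (11), almost surely, for all large $j$,

$$\rho(j-1)\le(j^{-1}\log j)^{1/\alpha},\qquad \|\mathbf u_{k,j}\|\rho(j-1)\le\min\{\epsilon_k,\ \epsilon'_k-\epsilon_k\}. \tag{13}$$

For such $j$, no estimate formed from step $j$ onward violates $S'_{k,j}$ or the far face of $S_{k,j}$. None violates $S_{k,j}$ at all unless $(k,j)$ is critical. This proves the statement about $S'_{k,n}$. It also shows that late corrections occur only during the *episodes* $j,\dots,j+q-1$ of critical data.

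By (10), a datum $(k,j)$ is critical with probability at most $KU_jj^{-1}\log j$. Consider the pairs of distinct critical data with times $i\le j$, where $j-i<j^{1/3}$ and $2^l\le j<2^{l+1}$. By independence, (11) and $2U_iU_j\le U_i^2+U_j^2$, the expected number of such pairs is at most

$$Kl^24^{-l}\,2^{l/3}\sum_{j<2^{l+1}}U_j^2\le Kl^22^{-2l/3}.$$

This is summable in $l$. Almost surely, therefore, every late critical datum $(k,j)$ arrives at least $j^{1/3}$ steps after the preceding one.

Call $n$ *quiet* if no critical datum arrives during $(n-n^{1/3}/2,\,n]$. By (11) and the Cauchy–Schwarz inequality,

$$\Pr\{n\text{ is not quiet}\}\le Kn^{-1/3}\log n. \tag{14}$$

A late quiet time is immediately preceded by at least $n^{1/6}/3$ rounds without corrections. The spread at that time is thus at most

$$\delta_n:=2\rho(0)(1-\beta)^{n^{1/6}/3}.$$

Together with (14), this completes the proof.

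*Proof of Theorem 1.4:* We first reduce the network to a single recursion. We then show that its normalized error stays away from zero, and that the limit process forgets its initial state.

*Claim 2:* Almost surely, for every sufficiently late critical datum $(k,j)$,

$$\big\|\bar{\mathbf w}(j+q-1)-T_{\kappa_k(j),\,\mathbf a_{k,j},\,g_k(j)}\big(\bar{\mathbf w}(j-1)\big)\big\|\le\delta_{j-1}. \tag{15}$$

*Proof:* Write $\mathbf a=\mathbf a_{k,j}$, $g=g_k(j)$ and $\mathbf x=\bar{\mathbf w}(j-1)$. The time $j-1$ is quiet, so all estimates are then within $\delta_{j-1}$ of $\mathbf x$.

During the episode, only $S_{k,j}$ can be violated. By e) and (13), each step consists of a combination, followed by $T_{\lambda,\mathbf a,g}$ at node $k$. Both operations are nonexpansive for the largest distance over the nodes. It therefore suffices to show that, if all nodes start at $\mathbf x$, the final weighted mean equals $T_{\kappa_k(j),\mathbf a,g}(\mathbf x)$.

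If $\mathbf a^T\mathbf x\le g$, nothing moves. Otherwise, all displacements are parallel to $\mathbf a$, and we may set

$$y_l(n)=\frac{\mathbf a^T\mathbf w_l(n)-g}{\mathbf a^T\mathbf x-g}.$$

The vector $\mathbf y$ starts at the all-ones vector $\mathbf 1$ and remains nonnegative. It obeys $\mathbf y(n)=\mathbf D\mathbf C(n)\mathbf y(n-1)$, where $\mathbf D$ is the identity matrix with its $k$th diagonal entry replaced by $1-\lambda$. Its final weighted mean is

$$\boldsymbol\pi(j+q-1)^T\mathbf D\mathbf C(j+q-1)\cdots\mathbf D\mathbf C(j+1)\mathbf D\mathbf 1=E_Z\{(1-\lambda)^{\nu_k}\}=1-\kappa_k(j),$$

as expanding the product shows. ■

*Claim 3:* For $\mathbf w^*$ outside a countable set, and for almost every environment,

$$\limsup_{n\to\infty}\Pr\{n^{1/\alpha}\|\bar{\mathbf w}(n)\|<\delta\}\le K\delta^\alpha,\qquad\delta>0.$$

*Proof:* We first show that $\bar{\mathbf w}(n)\ne\mathbf 0$ almost surely. Return temporarily to the original coordinates and let the environment be random. The weighted mean at time $n$ is a measurable function of the environment and of the observations up to time $n$. This function does not depend on $\mathbf w^*$.

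By f), for every $\mathbf w^*$ the joint law of its arguments is absolutely continuous with respect to one $\sigma$-finite measure, namely the law of the environment times Lebesgue measure. The level sets of the function are disjoint, so only countably many of them have positive measure. For every other value of $\mathbf w^*$, the weighted mean equals $\mathbf w^*$ with probability zero. Taking the union over $n$ gives the countable exceptional set.

Now fix the environment again. By (10), (11) and the Borel–Cantelli lemma, $g_k(j)\ge\|\mathbf u_{k,j}\|j^{-3/\alpha}$ for all large $j$. Suppose that a late episode contains a correction, and use the notation of Claim 2. The first correction is made at a point within $\delta_{j-1}$ of $\mathbf x$, so $\mathbf a^T\mathbf x\ge g-\|\mathbf a\|\delta_{j-1}$. By (9) and (15),

$$\|\bar{\mathbf w}(j+q-1)\|\ge\frac{g}{\|\mathbf a\|}-2\delta_{j-1}\ge\frac{g}{2\|\mathbf a\|}.$$

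Episodes without corrections leave $\bar{\mathbf w}$ unchanged. Hence there is a random $\zeta>0$ such that, at all late quiet times,

$$\|\bar{\mathbf w}(n)\|\ge\min\Big\{\zeta,\ \min_{k,\ j\le n}\frac{g_k(j)}{2\|\mathbf u_{k,j}\|}\Big\}.$$

By (10) and (11), the inner minimum is below $\delta n^{-1/\alpha}$ with probability at most $K\delta^\alpha$. The claim follows from (14). ■

We shall use the following construction of $\mathbf X$. Take a Poisson process of points $(t,\kappa,\mathbf a,g)$, $g>0$, with intensity

$$dt\otimes\sum_kb_k\Big[\operatorname{Law}(\kappa_k,\mathbf u_k)+\operatorname{Law}(\kappa_k,-\mathbf u_k)\Big]\otimes\alpha g^{\alpha-1}dg, \tag{16}$$

and apply $T_{\kappa,\mathbf a,g}$ at each point, in the order of time. If the initial norm is at most $M$, only the points with $g<M\|\mathbf a\|$ matter. These are finite in number on bounded time intervals. The substitution $\xi=1-g/(\mathbf a^T\mathbf x)$ shows that the generator is (4).

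Let $\mathsf P_t(\mathbf y,\cdot)$ be the law of $t^{1/\alpha}\mathbf X(t)$ given $\mathbf X(1)=\mathbf y$. Self-similarity gives $\mathsf P_s\mathsf P_t=\mathsf P_{st}$. Put $\mathsf P=\mathsf P_2$.

*Claim 4:* The kernel $\mathsf P$ satisfies the hypotheses of Harris' theorem on $\mathbb R^m\setminus\{\mathbf 0\}$, with $W(\mathbf y)=\|\mathbf y\|^\alpha+\|\mathbf y\|^{-\alpha/2}$.

*Proof:* For unit vectors $\boldsymbol\theta$, define

$$I(\boldsymbol\theta)=\sum_kb_kE\Big\{\kappa_k\frac{|\mathbf u_k^T\boldsymbol\theta|^{\alpha+2}}{\|\mathbf u_k\|^2}\Big\}.$$

This function is continuous, and it is positive by c). We have $E\xi=1/(\alpha+1)$, and $1-(1-s)^{p/2}\ge\min\{p/2,1\}\,s$ on $[0,1]$. Hence

$$\Psi(p,\boldsymbol\theta)\ge\frac{\min\{p/2,1\}}{\alpha+1}\,I(\boldsymbol\theta). \tag{17}$$

Applying (4) to $\|\mathbf x\|^\alpha$ gives

$$\frac{d}{dt}E\|\mathbf X\|^\alpha\le-cE\|\mathbf X\|^{2\alpha}\le-c\big(E\|\mathbf X\|^\alpha\big)^2 .$$

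Thus $E\|\mathbf X(2)\|^\alpha\le1/c$ for every initial state.

Next, let $r$ be the least value of $g/\|\mathbf a\|$ among the points with $1\le t\le2$. By (9), $\|\mathbf X(2)\|\ge\min\{\|\mathbf y\|,r\}$. By (16), $\Pr\{r<\delta\}\le K\delta^\alpha$, so $Er^{-\alpha/2}<\infty$. Together, the two estimates give $\mathsf PW\le2^{-1/2}W+K$.

It remains to prove the minorization on a compact annulus $\mathcal K$. Let $J(\mathbf x,d\mathbf x')$ be the jump intensity of $\mathbf X$. A jump has the form $\mathbf x'=\mathbf x-s\hat{\mathbf a}$, where $\hat{\mathbf a}=\mathbf a/\|\mathbf a\|$. Given $(\kappa,\mathbf a)$, the length $s$ has the intensity

$$\alpha\kappa^{-1}\|\mathbf a\|^\alpha\big(\hat{\mathbf a}^T\mathbf x-s/\kappa\big)^{\alpha-1}ds,\qquad 0<s<\kappa\,\hat{\mathbf a}^T\mathbf x .$$

Recall that $\lambda\beta\le\kappa\le1$. By f) and polar coordinates about $\mathbf x$, the measure $J(\mathbf x,\cdot)$ dominates a density that is locally bounded away from zero on the open set

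$$\mathcal O=\{(\mathbf x,\mathbf x'):\ \|\mathbf x-\mathbf x'\|^2<\lambda\beta\,(\mathbf x-\mathbf x')^T\mathbf x\}.$$

Fix $\mathbf z\ne\mathbf 0$ with a norm smaller than that of every point of $\mathcal K$. Given $\mathbf y\in\mathcal K$, join it to $\mathbf z$ by the curve $\|\mathbf y\|^{1-s}\|\mathbf z\|^s\boldsymbol\theta(s)$, $0\le s\le1$, where $\boldsymbol\theta(s)$ is a smooth path on the unit sphere. Such a path exists because $m\ge2$. Along this curve, the derivative of the squared norm is negative and bounded away from zero. Consecutive points of a fine enough partition therefore form pairs in $\mathcal O$.

It follows that, for some $l$, we have $J^l(\mathbf y',d\mathbf z')\ge c\,d\mathbf z'$ for all $\mathbf y'$ near $\mathbf y$ and $\mathbf z'$ near $\mathbf z$. The total jump rate of the process started at $\mathbf y'$ never exceeds $K\|\mathbf y'\|^\alpha$. Hence the law of $\mathbf X(2)$ dominates $e^{-K\|\mathbf y'\|^\alpha}J^l(\mathbf y',\cdot)/l!$. A finite cover of $\mathcal K$ gives a common minorant. ■

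Let $\mathcal L$ be the invariant law of $\mathsf P$. Every $\mathsf P_t$ commutes with $\mathsf P$, so uniqueness gives $\mathcal L\mathsf P_t=\mathcal L$. This proves the first assertion of Theorem 1.4.

To pass to the limit, fix an integer $i\ge1$ and $M>0$, and put $n_1=\lfloor2^{-i}n\rfloor$. Form the point process

$$\Big\{\big(j/n,\ \kappa_k(j),\ \mathbf a_{k,j},\ n^{1/\alpha}g_k(j)\big):\ n_1<j\le n,\ \ n^{1/\alpha}g_k(j)<M\|\mathbf u_{k,j}\|\Big\}. \tag{18}$$

Its terms are independent. By (11), the thresholds $M\|\mathbf u_{k,j}\|n^{-1/\alpha}$ tend to zero uniformly, so the expansion in c) applies uniformly to them. The sequence $(\kappa_k(j),\mathbf u_{k,j})$ is stationary and ergodic, and $\|\mathbf u_k\|^\alpha$ is integrable.

By the ergodic theorem, the mean measure of (18) thus converges weakly to (16), restricted to $2^{-i}\le t\le1$ and $g<M\|\mathbf a\|$. Hence (18) converges in law to the corresponding Poisson process.

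Let $\Phi_n(\mathbf x)$ be the result of applying the maps $T$ of (18) to $\mathbf x$ in the order of time, with ties broken by the node index. The limiting points almost surely have distinct times and $\mathbf a\ne\mathbf 0$. At such configurations, the composition is a continuous function of the points. It is also nonexpansive in $\mathbf x$. For every bounded Lipschitz function $f$, self-similarity therefore gives

$$\sup_{0<\|\mathbf x\|\le M}\big|Ef(\Phi_n(\mathbf x))-\mathsf P^if(2^{-i/\alpha}\mathbf x)\big|\to0. \tag{19}$$

Put $\mathbf x_n=n^{1/\alpha}\bar{\mathbf w}(n_1)$, which is independent of $\Phi_n$. For large $n$, all data in (18) are critical. The maps of the other critical data act as the identity on the ball of radius $M$.

With probability tending to one, both $n_1$ and $n$ are quiet and Claim 2 applies to all episodes between them. If also $\|\mathbf x_n\|\le M$, nonexpansiveness gives

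$$\big\|n^{1/\alpha}\bar{\mathbf w}(n)-\Phi_n(\mathbf x_n)\big\|\le n^{1/\alpha}\sum_{j\ge n_1}\delta_j\to0. \tag{20}$$

Let $\eta>0$ and $|f|\le1$. By (5) and Claim 3, there is a compact annulus $\mathcal K$, independent of $i$, such that $2^{-i/\alpha}\mathbf x_n\in\mathcal K$ with probability at least $1-\eta$ for large $n$. Take $M$ so that this event implies $\|\mathbf x_n\|\le M$. Then (19) and (20) give

$$\limsup_{n\to\infty}\big|Ef(n^{1/\alpha}\bar{\mathbf w}(n))-Ef(\mathbf Y)\big|\le\sup_{\mathbf y\in\mathcal K}|\mathsf P^if(\mathbf y)-Ef(\mathbf Y)|+2\eta .$$

Let $i\to\infty$, using Harris' theorem, and then let $\eta\to0$. We obtain $n^{1/\alpha}\bar{\mathbf w}(n)\to\mathbf Y$ in law. Theorem 1.3 transfers this limit jointly to all nodes, and (5) gives the convergence of all positive moments. ■

## Appendix C
## Proof of Theorem 2

The argument follows the way in which moments of entrance laws are computed for one-dimensional self-similar Markov processes; see Bertoin and Yor [10].

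Start $\mathbf X$ at time one with the law $\mathcal L$, so that $\mathbf X(t)$ has the law of $t^{-1/\alpha}\mathbf Y$. All positive moments of $\|\mathbf Y\|$ are finite by Theorem 1, and $\log\|\mathbf Y\|$ is integrable because $W(\mathbf Y)$ is. Write $\hat{\mathbf Y}=\mathbf Y/\|\mathbf Y\|$.

Apply (4) to $\log\|\mathbf x\|$ and to $\|\mathbf x\|^p$, and integrate over $[1,t]$. All jumps of these functions have the same sign, so the compensation formula applies. We get

$$\frac{\log t}{\alpha}=E\{\|\mathbf Y\|^\alpha\psi(\hat{\mathbf Y})\}\int_1^t\frac{ds}{s},$$

$$(1-t^{-p/\alpha})E\|\mathbf Y\|^p=E\{\|\mathbf Y\|^{p+\alpha}\Psi(p,\hat{\mathbf Y})\}\int_1^t\frac{ds}{s^{1+p/\alpha}}.$$

Therefore

$$E\{\|\mathbf Y\|^\alpha\psi(\hat{\mathbf Y})\}=\frac1\alpha,\qquad E\{\|\mathbf Y\|^{p+\alpha}\Psi(p,\hat{\mathbf Y})\}=\frac p\alpha E\|\mathbf Y\|^p. \tag{21}$$

*Proof of Theorem 2.1:* Put $s=(\mathbf u_k^T\boldsymbol\theta)^2/\|\mathbf u_k\|^2$. Then $(1-\kappa_k\xi s)^2\le\chi_k^2\le1-\kappa_k\xi s$. By the convexity of $t\mapsto-\log(1-t\xi)$,

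$$\tfrac12\kappa_k\xi s\le-\log\chi_k\le-\kappa_ks\log(1-\xi).$$

Since $E\xi=1/(\alpha+1)$ and $-E\log(1-\xi)=1/\alpha$, it follows that

$$\frac{I(\boldsymbol\theta)}{2(\alpha+1)}\le\psi(\boldsymbol\theta)\le\frac{I(\boldsymbol\theta)}{\alpha}.$$

The first identity in (21) now gives

$$\frac1{\max I}\le E\|\mathbf Y\|^\alpha\le\frac{2(\alpha+1)}{\alpha\min I}.$$

Under the hypotheses of the theorem,

$$I(\boldsymbol\theta)=R\,b\,E\big\{|\mathbf u_1^T\boldsymbol\theta|^{\alpha+2}/\|\mathbf u_1\|^2\big\}.$$

The last expectation lies between two positive constants that depend only on $\alpha$ and on the law of the regressor. This proves the assertion for $p=\alpha$.

The second identity in (21), together with (17), gives the upper bound for $p=2\alpha,3\alpha,\dots$ by induction. Jensen's inequality extends it to all $p>0$, and also gives the lower bound for $p\ge\alpha$. For $p<\alpha$, the lower bound follows from Hölder's inequality, by interpolating the moment of order $\alpha$ between those of orders $p$ and $2\alpha$.

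*Proof of Theorem 2.2:* Rotation invariance and the independence of $\kappa_k$ and $\mathbf u_k$ make $\psi$ and $\Psi(p,\cdot)$ constant on the sphere. Then (21) reads

$$E\|\mathbf Y\|^\alpha=\frac1{\alpha\psi},\qquad E\|\mathbf Y\|^{p+\alpha}=\frac{p}{\alpha\Psi(p)}E\|\mathbf Y\|^p,$$

and (7) follows by induction. The last assertion is the case $\alpha=1$, $j=2$, combined with Theorem 1.4. ■
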